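\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,natbib,hyperref}
\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{assumption}
\declaretheorem[sibling=theorem,style=remark]{remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}

\title{Horizon-Free Guarantees for Adversarial Deep Hedging\\ in Nonstationary Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training of a deep hedge can be justified by choosing an ambiguity set that contains the next-period law of the market path. With $n$ relevant trajectories, $d$ market variables and $T$ trading dates, this leads to a transport radius of order $n^{-1/(d(T+1))}$. We prove that, up to logarithms, the radius $(K^2/n)^{1/(d+2)}$ plus the accumulated drift certifies the risk of every hedge with $K$ memory states, for any Wasserstein order $p\le(d+2)/2$. The decision rules may be arbitrary Borel maps, so network size plays no role. The market need not be Markovian, and for It\^o markets with bounded coefficients the bound does not depend on $T$. For every $p>1$ we determine, up to logarithms, how much transport budget can be exchanged for a Kullback--Leibler reweighting budget. For fixed memory and $p\le(d+2)/2$, adversarial training on $N$ paths with drift $\varrho$ competes with every such hedge that is robust at radius $N^{-1/(d+2)}+\varrho^{1/(d+3)}$, again up to logarithms, and no learning rule improves either exponent. With unrestricted memory, no polynomial radius is valid uniformly in $T$. The proof shows that a sup-norm adversary reduces each hedge to a small max-plus automaton at every scale.
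\end{abstract}

\section{Introduction}

Deep hedging fits one neural network per trading date to a sample of market paths \citep{buehler}. Large networks can recognize a training path from its current state and trade on its future, so a low training loss says little about risk \citep{reppen}. Perturbing the paths adversarially is an effective remedy in experiments \citep{he}. \citet{wrap} extend this remedy to nonstationary markets. They give more weight to recent paths and allow the adversary two budgets: a transport budget $\eps$ for moving paths and a divergence budget $\tau$ for reweighting them.

Their guarantee comes from coverage: $\eps$ is chosen so that the ambiguity set contains the next-period law. This law lives in dimension $d(T+1)$. With two market variables and thirty trading steps, the resulting radius decays like $n^{-1/62}$. The reweighting budget plays no part in this argument, and \citet{wrap} leave the principled calibration of the two budgets open. Two questions arise: \emph{can adversarial training certify a hedge from a sample whose size does not grow with the number of trading dates}, and \emph{how large must each budget be}?

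We answer both. The relevant complexity of a hedge turns out to be the amount of information that it carries from one date to the next. We call a hedge \emph{$K$-state} if this information takes at most $K$ values. For example, a network that maps the current market state and the previous position to one of $K$ lot sizes is a $K$-state hedge, whatever its width and depth. Our contributions are the following.

\noindent\textbf{A horizon-free risk certificate.}
The robust training objective bounds the next-period risk of all $K$-state hedges at a radius governed by the dimension $d+2$ in place of $d(T+1)$ (Theorem~\ref{thm:cert}). In the example above, with $p=2$, the exponent $1/62$ becomes $1/4$. No continuity is required of the hedge or the payoff. The result cannot be obtained from coverage, because an ambiguity set this small need not contain the true law.

\noindent\textbf{The exchange rate between the two budgets.}
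We give the required transport budget as an explicit function of $\tau$, $K$, the window length and the drift, and prove a lower bound that matches it up to logarithms in all four (Theorem~\ref{thm:sharp}). Reweighting reduces the order of the required radius exactly when $d+2<2p$, and it never replaces transport. For hedges that remember the whole history, the radius must be at least of order $1/\log n$.

\noindent\textbf{Rate optimality of adversarial training.}
The trained hedge satisfies an oracle inequality (Theorem~\ref{thm:oracle}). In It\^o markets its excess risk over any Lipschitz feedback hedge decays polynomially, uniformly in $T$ (Corollary~\ref{cor:ito}). For fixed $K$ and $2p\le d+2$, the radius in the oracle inequality is optimal among all learning rules up to logarithms (Theorem~\ref{thm:minimax}).

Earlier work avoids the dimension of the data by bounding the complexity of the loss class \citep{gao,azizian,le,birrell} or by assuming a Markovian data law \citep{backhoff}. We do neither. Closest in spirit is \citet{sturt}, who shows that sup-norm perturbations prevent arbitrary Markovian stopping rules from overfitting, asymptotically and at a fixed horizon. Appendix~\ref{app:related} discusses this literature and the origin of our tools.

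\section{Finite-Memory Hedging Under Nonstationarity}

A market path is a point $x=(x_0,\dots,x_T)$ of $\Xi=([0,1]^d)^{T+1}$. The first $r\le d$ coordinates of $x_t$ are the traded prices $s_t$. We write $\|\cdot\|$ for the maximum norm, so $\Xi$ has diameter one, and $W_p$ for the associated Wasserstein distance. The order $p\in(1,\infty)$ is fixed. We write $Qf=\int f\,dQ$.

\begin{definition}[$K$-state hedge]
A $K$-state hedge $\theta$ consists of Borel maps $F_t:\{1,\dots,K\}\times[0,1]^d\to\{1,\dots,K\}$ and maps $\pi_t:\{1,\dots,K\}\to\{\delta\in\mathbb R^r:|\delta|_1\le1\}$ for $0\le t<T$. Its memory and position along $x$ are
\[
q_{-1}=1,\qquad q_t=F_t(q_{t-1},x_t),\qquad \delta_t=\pi_t(q_t).
\]
The set of all such hedges is denoted by $\Theta_K$.
\end{definition}

The maps at different dates are unrelated. Given a Borel payoff $\Phi:[0,1]^d\to[-1,1]$, the running gain and the terminal loss are
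\[
H^\theta_t(x)=\sum_{u<t}\delta_u^\top(s_{u+1}-s_u),\qquad L_\theta(x)=\Phi(x_T)-H_T^\theta(x).
\]
Fix a convex nondecreasing $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$ and $\ell(u)\ge u$. The risk of $\theta$ under the next-period law $P$ is the optimized certainty equivalent
\[
R(\theta)=\inf_{m\in\mathbb R}\{m+P\ell(L_\theta-m)\}.
\]
This covers the expected loss, CVaR and entropic risk. We use the same notation for general non-anticipative hedges with $|\delta_t|_1\le1$.

\subsection{Market Data}

We adopt the drift model of \citet{keehan} and \citet{wrap}, and add a condition on the next-period law alone.

\begin{assumption}[Drift]\label{ass:drift}
The observed paths $X_i\sim P_i$, $1\le i\le N$, are independent. With $P_{N+1}=P$, we have $W_\infty(P_i,P_{i+1})\le\varrho$ for $1\le i\le N$, where $\varrho\in[0,1]$.
\end{assumption}

\begin{assumption}[Diffusive paths]\label{ass:paths}
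There are constants $A,B\ge1$ such that:
\begin{enumerate}
\item[(a)] for all $0\le t<t'\le T$ and $h>0$,
\[
P\Big(\max_{t\le u\le t'}\|x_u-x_t\|>h\Big)\le A\exp\Big(-\frac{h^2T}{A(t'-t)}\Big);
\]
\item[(b)] $P\max_t|H_t^\theta|\le B$ for all $\theta\in\Theta_K$.
\end{enumerate}
\end{assumption}

An It\^o process with bounded coefficients, sampled at the times $t/T$, satisfies both conditions with constants independent of $T$ (Appendix~\ref{app:tech}). Condition (b) always holds with $B=T$, and only $\log B$ enters our bounds.

\subsection{Two-Budget Robust Value}

A probability vector $w\in\mathbb R^N$ is an \emph{$n$-window} if it is supported on the last $n\le N$ observations and $\max_iw_i\le2/n$. Uniform weights on a window are an example, and so are the drift-aware weights of \citet{wrap}. For $\eps,\tau\in[0,\infty)$, their ambiguity set with the Kullback--Leibler divergence is
\[
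\cB_{\eps,\tau}=\Big\{\sum_iv_i\nu_i:\ \KL(v\|w)\le\tau,\ \ \sum_iv_i\int\|y-X_i\|^p\,\nu_i(dy)\le\eps^p\Big\},
\]
where $v$ is a probability vector and the $\nu_i$ are laws on $\Xi$. The empirical and population robust values are
\begin{align*}
\widehat V_\theta(\eps,\tau)&=\inf_{|m|\le B}\Big\{m+\sup_{Q\in\cB_{\eps,\tau}}Q\ell(L_\theta-m)\Big\},\\
V_\theta(\eps)&=\inf_{|m|\le B}\Big\{m+\sup_{W_p(Q,P)\le\eps}Q\ell(L_\theta-m)\Big\}.
\end{align*}
Adversarial training minimizes $\widehat V_\theta(\eps,\tau)$ over $\theta$.

\section{Horizon-Free Calibration of the Two Budgets}

\subsection{The Risk Certificate}

Set $D=d+2$. For $a\in(0,1]$ and $\tau\ge0$, define
\[
\cE(a,\tau)=\max\Big\{a^{1/D},\ a^{1/p},\ (a/\bar\tau)^{1/D}\,\bar\tau^{1/(2p)}\Big\},\qquad \bar\tau=\min\{1,\max\{a,\tau\}\},
\]
and put $\cE(a,\tau)=1$ for $a>1$.

\begin{restatable}[Horizon-free certificate]{theorem}{Certificate}\label{thm:cert}
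Suppose Assumptions~\ref{ass:drift} and~\ref{ass:paths} hold and $w$ is an $n$-window. Let $\beta,\eta\in(0,1)$, $\tau\ge0$ and $\Lambda=\log(enB/(\beta\eta))$. There is a constant $C\ge1$, depending only on $d$, $p$ and $A$, such that if
\[
\eps\ \ge\ n\varrho+C\Lambda^3\,\cE(K^2/n,\tau),
\]
then, with probability at least $1-\beta$,
\[
R(\theta)\le\widehat V_\theta(\eps,\tau)+\eta\qquad\text{for all }\theta\in\Theta_K.
\]
\end{restatable}

The tolerance $\eta$ enters only through a logarithm and can be taken to be any negative power of $n$. If $2p\le D$, then $\cE(a,\tau)=a^{1/D}$ for all $\tau$ and all $a\le 1$. If $2p>D$, then $\cE$ starts at $a^{1/(2p)}$ and, once $\tau$ exceeds $a$, decreases like $\tau^{1/(2p)-1/D}$ until it reaches $a^{1/\max\{D,p\}}$.

The exponent has a simple origin. An adversary who may move the path by $h$ can erase everything that happens within a time span of order $h^2$. At this scale a path is a word of about $h^{-2}$ letters from an alphabet of size $h^{-d}$. Over one letter, the worst loss that the adversary can cause is described by a $K\times K$ matrix, indexed by the memory on entry and on exit. The worst total loss is a max-plus product of these matrices. It therefore depends on about $K^2h^{-(d+2)}$ numbers, whatever the hedge does at individual dates. The proof, in Appendices~\ref{app:dual}--\ref{app:cert}, combines these descriptions across scales. Transport pays for the sampling error at fine scales and for unobserved events, while reweighting pays for the sampling error at coarse scales.

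\subsection{Sharpness and the Role of Memory}

\begin{restatable}[Sharpness of the calibration]{theorem}{Sharpness}\label{thm:sharp}
There are $c,C>0$, depending only on $d$, $p$ and $\ell$, with the following property. Let $3\le K\le\sqrt n$, $T\ge Cn$, $n\varrho\le1$ and $\tau\in[0,1]$, and let $w$ be an $n$-window. If
\[
\eps\le c\Big(n\varrho+\frac{\cE(K^2/n,\tau)}{\log K}\Big),
\]
then there is a market with $r=1$ and $\Phi=0$, satisfying Assumptions~\ref{ass:drift} and~\ref{ass:paths} with $A=64$ and $B=4$, in which
\[
\sup_{\theta\in\Theta_K}\big\{R(\theta)-\widehat V_\theta(\eps,\tau)\big\}\ge c/n
\]
with probability at least $c$. If $\eps\le c(K^2/n)^{1/D}/\log K$, the same holds for every $\tau\ge0$, with $c$ in place of $c/n$.
\end{restatable}

\begin{remark}[Unrestricted memory]
Take $K=\lfloor\sqrt n\rfloor$ in the last statement. It shows that the certificate fails for history-dependent hedges unless $\eps$ is at least of order $1/\log n$, whatever the value of $\tau$. An ambiguity set that contains $P$ certifies all hedges. Hence no coverage argument can give a polynomial radius uniformly in $T$.
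\end{remark}

\section{Rate Optimality of Adversarial Training}

A certificate is useful only if its minimum is small. Let $\widehat\theta\in\Theta_K$ minimize $\widehat V_\theta(\eps,0)$ to within $\eta$, and set $D_*=\max\{d+2,2p\}$. The notation $\widetilde O$ hides constants and powers of $\Lambda$.

\begin{restatable}[Oracle inequality]{theorem}{Oracle}\label{thm:oracle}
Under the conditions of Theorem~\ref{thm:cert} with $\tau=0$, with probability at least $1-2\beta$,
\[
R(\widehat\theta)\le\inf_{\theta\in\Theta_K}V_\theta(3\eps)+3\eta.
\]
For $n=\min\{N,\lceil(K^2\varrho^{-D_*})^{1/(D_*+1)}\rceil\}$, one may take
\[
\eps=\widetilde O\big((K^2/N)^{1/D_*}+(K^2\varrho)^{1/(D_*+1)}\big).
\]
\end{restatable}

Letting the memory grow slowly gives a comparison with ordinary, non-robust hedges that rebalance at every date.

\begin{restatable}[It\^o markets]{corollary}{Ito}\label{cor:ito}
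Suppose Assumption~\ref{ass:drift} holds, $r=1$, $p=2$, and $\ell$ and $\Phi$ are Lipschitz. Let $P$ be the law of a $[0,1]^d$-valued It\^o process with bounded coefficients, sampled at the times $t/T$. Let $\delta^*_t:[0,1]^d\to[-1,1]$ be a feedback hedge with $|\delta_t^*(x)-\delta^*_u(y)|\le\Gamma(\|x-y\|+\sqrt{|t-u|/T})$. For suitable $n,K,B,\eta,\eps$, with probability at least $1-2\beta$,
\[
R(\widehat\theta)\le R(\delta^*)+\widetilde O\big(N^{-1/(2D_*+4)}+\varrho^{1/(2D_*+6)}\big),
\]
uniformly in $T$.
\end{restatable}

We do not claim that the exponents in the corollary are optimal. Those in Theorem~\ref{thm:oracle} are optimal when $2p\le d+2$, even among methods that use neither weights nor ambiguity sets.

\begin{restatable}[Lower bound for all learning rules]{theorem}{Minimax}\label{thm:minimax}
There are $c,C>0$, depending only on $d$ and $\ell$, with the following property. Let $3\le K\le N$, $T\ge CN$ and
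\[
\eps=\frac{c}{\log K}\min\big\{1,\ (K/N)^{1/(d+2)}+(K\varrho)^{1/(d+3)}\big\}.
\]
Let $r=1$ and $\Phi=0$. For every measurable rule that maps the data to a non-anticipative hedge $\widetilde\theta$, with any amount of memory, there is a market satisfying Assumptions~\ref{ass:drift} and~\ref{ass:paths} with $A=64$ and $B=4$ in which, with probability at least $1/7$,
\[
R(\widetilde\theta)\ge\inf_{\theta\in\Theta_K}V_\theta(\eps)+c.
\]
\end{restatable}

\section{Conclusion}

For hedges with finite memory, adversarial training controls overfitting without any restriction on the networks. The sample size that it needs depends polynomially on the memory and the inverse radius, and in It\^o markets it does not depend on the trading frequency. Theorems~\ref{thm:cert} and~\ref{thm:sharp} identify the budget pairs that certify risk, and Theorems~\ref{thm:oracle} and~\ref{thm:minimax} identify the best rates in sample size and drift for $2p\le d+2$.

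\noindent\textbf{Limitations and Future Research.}
Our results concern the exact inner supremum and global near-minimizers. They do not cover one-step gradient attacks, which can miss the switching of a discontinuous hedge. We give orders of magnitude rather than usable constants, treat $\varrho$ as known, and report no experiments. The lower bounds use stylized markets that admit arbitrage, and smaller radii may suffice in particular models. Finally, the factor $K^2$ is sharp for certification, but for learning there is a gap between $K$ and $K^2$.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Extended Related Work}\label{app:related}

\textit{Overfitting in sequential decisions.}
\citet{reppen} prove that rich feedback classes become anticipative in sample, and they bound the error of restricted classes by Rademacher complexity. \citet{bss} obtain consistency in multistage problems by perturbing sample paths, using concentration in the space of whole paths. \citet{sturt} develops this approach for Markovian stopping rules and non-Markovian data. The idea that path perturbations can replace a parametric restriction on the policy comes from these last two works. To our knowledge, a finite-sample rate for unrestricted decision rules that is independent of the horizon is new.

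\textit{Guarantees for robust models.}
The coverage argument is due to \citet{mek}, and \citet{keehan} extend it to drifting data. Radii with dimension-free exponents are obtained by \citet{gao}, \citet{azizian} and \citet{le}, and \citet{birrell} give concentration bounds for transport combined with reweighting. These results control the complexity of the loss class. For example, \citet{le} assume continuous losses with finite Dudley entropy in the uniform norm, whereas $\{L_\theta:\theta\in\Theta_2\}$ is not even separable in that norm. Like \citet{azizian} and \citet{le}, we absorb the sampling error into the radius through the dual problem. Joint transport and divergence sets are studied by \citet{bklt} and \citet{liu}, and the use of a divergence budget to pay for sampling variance follows \citet{duchi}.

\textit{Proof techniques.}
Our sum over scales follows the empirical Wasserstein bounds of \citet{dudley} and \citet{weed}, with automata in place of partitions of the sample space. Placing a finite class between two perturbation radii is an idea from tolerant robust learning \citep{ashtiani}. Hiding labels from old observations, as in Theorem~\ref{thm:minimax}, is a standard device for drifting distributions \citep{barve}. The max-plus product is ordinary dynamic programming. What we add is its use as a horizon-free description of the adversarial loss, and a chaining argument that uses both budgets.

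\section{Technical Assumptions and Definitions}\label{app:tech}

\textit{Relation to the two-budget model.}
Our definition of $\cB_{\eps,\tau}$ is the reduced form established in Appendix~C of \citet{wrap}. Their ground metric is equivalent to $\|\cdot\|$, uniformly in $T$, when its time weights are bounded above and away from zero. Their drift-aware weights are a concave nonincreasing function of age on their support. If the support has $n$ points, the weights sum to at least $n\max_iw_i/2$, so they form an $n$-window. An Asian payoff fits our setting if the running average is included among the $d$ variables.

\textit{It\^o markets.}
Suppose the drift and diffusion coefficients are progressively measurable and bounded. The exponential martingale inequality gives Assumption~\ref{ass:paths}(a). For any bounded non-anticipative positions, Doob's inequality and the It\^o isometry give
\begin{equation}\label{eq:ito}
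P\max_t|H_t|^2\le\frac CT\sum_{t<T}P|\delta_t|_1^2,
\end{equation}
which implies Assumption~\ref{ass:paths}(b).

\textit{Conventions.}
Probabilities of statements about all hedges are inner probabilities. In Appendices~\ref{app:dual}--\ref{app:cert}, the constant $C$ depends only on $d,p,A$ and may change from line to line.

\section{Proofs}

We first remove the drift and pass to the dual problem. We then prove the compression and chaining lemmas, combine them, and finish with the lower bounds.

\subsection{Drift Coupling and Duality}\label{app:dual}

Each index $i$ in the window satisfies $W_\infty(P_i,P)\le n\varrho$. As in \citet{keehan}, we can enlarge the probability space to carry independent $\widetilde X_i\sim P$ with $\|X_i-\widetilde X_i\|\le n\varrho$. Let $\mu=\sum_iw_i\delta_{\widetilde X_i}$, and let $\widetilde\cB_{\eps,\tau}$ be the ambiguity set built on the $\widetilde X_i$. By Minkowski's inequality,
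\begin{equation}\label{eq:shift}
\widetilde\cB_{\eps-n\varrho,\tau}\subseteq\cB_{\eps,\tau}\subseteq\widetilde\cB_{\eps+n\varrho,\tau}.
\end{equation}
For bounded Borel $f$ and $\lambda\ge0$, define
\[
f_\lambda(x)=\sup_{y\in\Xi}\{f(y)-\lambda\|x-y\|^p\},\qquad S_\tau f=\max_{\KL(v\|w)\le\tau}\sum_iv_if(\widetilde X_i).
\]
Since $\Xi$ has diameter one, $\sup f-\lambda\le f_\lambda\le\sup f$. We need the following form of the usual duality \citep{bm,bklt}.

\begin{lemma}[Duality]\label{lem:dual}
Let $f$ be bounded and Borel, and let $\eps>0$. There is $\lambda\ge0$ with $\sup_{Q\in\widetilde\cB_{\eps,\tau}}Qf\ge\lambda\eps^p+S_\tau f_\lambda$. There is also $\lambda\ge0$ with $\sup_{W_p(Q,P)\le\eps}Qf\ge\lambda\eps^p+Pf_\lambda$.
\end{lemma}

\begin{proof}
The plans $(v_i\nu_i)_i$ with $\KL(v\|w)\le\tau$ form a convex set, on which the transport cost and the payoff $Qf$ are linear. The supremum $\varphi(t)$ of the payoffs at cost at most $t$ is therefore finite, concave and nondecreasing. Let $\lambda\ge0$ be a supergradient at $\eps^p$. Every plan satisfies $\text{payoff}-\lambda\cdot\text{cost}\le\varphi(\eps^p)-\lambda\eps^p$. The supremum of the left side is $S_\tau f_\lambda$.

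For the second claim, apply the same argument to couplings with first marginal $P$. The supremum is now $Pf_\lambda$. Indeed, $\|x-y\|^p$ is $p$-Lipschitz in $x$, so a near-maximizer $y$ can be chosen constant on each cell of a fine finite partition of $\Xi$.
\end{proof}

\subsection{Compression to a Max-Plus Automaton}

For an integer $M\ge1$, cut $\{0,\dots,T\}$ into consecutive blocks of $\lfloor T/M\rfloor+1$ dates, the last possibly shorter. There are at most $M$ blocks. Call $x$ \emph{$(h,M)$-regular} if, within each block, it stays within $h/4$ of its value at the first date of that block. By Assumption~\ref{ass:paths}(a),
\begin{equation}\label{eq:irregular}
P(x\text{ is not }(h,M)\text{-regular})\le MA\exp\big(-h^2M/(16A)\big).
\end{equation}

\begin{lemma}[Compression]\label{lem:compress}
Let $h=2^{-j}$ with $j\ge1$, and let $b\ge2$ and $\sigma\in(0,1]$. There is a family $\mathcal G$ of at most $(2b/\sigma+3)^{K^2M(3/h)^d}$ Borel functions on $\Xi$, with values in $\{-\infty\}\cup\{y\in\sigma\Z:|y|\le M(b+1)\}$, such that the following holds. For each $\theta\in\Theta_K$ there is $G\in\mathcal G$ such that, at every $(h,M)$-regular $x$,
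\begin{enumerate}
\item[(i)] $G(x)\le\sup_{\|y-x\|\le h}L_\theta(y)$;
\item[(ii)] $G(x)\ge L_\theta(x)-M\sigma$, provided that $\max_t|H_t^\theta(x)|\le b/2-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\pi_{-1}=\pi_T=0$ and $F_T(q,\cdot)=q$. Define the stage costs
\[
\chi_t(q,x_t)=\big(\pi_t(F_t(q,x_t))-\pi_{t-1}(q)\big)^\top s_t+\mathbf 1_{\{t=T\}}\Phi(x_t).
\]
Summation by parts gives
\[
\sum_{u\le t}\chi_u(q_{u-1},x_u)=\delta_t^\top s_t-H_t^\theta(x)+\mathbf 1_{\{t=T\}}\Phi(x_T).
\]
The full sum is thus $L_\theta(x)$, and the sum over any block is at most $2+2\max_t|H^\theta_t(x)|$ in absolute value.

Let $\mathcal Z=(h/2)\Z^d\cap[0,1]^d$, so that $|\mathcal Z|\le(3/h)^d$. Fix a block $I$, a letter $z\in\mathcal Z$ and states $q,q'$. Consider the segments $(y_t)_{t\in I}$ in $[0,1]^d$ that stay within $h/2$ of $z$ and drive the memory from $q$ on entry to $q'$ on exit. Let $\mathsf A_{I,z}(q,q')$ be the supremum of their total stage costs, with $\sup\emptyset=-\infty$. Define
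\[
\bar{\mathsf A}=\sigma\lfloor\min\{\mathsf A,b\}/\sigma\rfloor\ \text{ if }\mathsf A\ge-b,\qquad\bar{\mathsf A}=-\infty\ \text{ otherwise}.
\]
Let $I_1,I_2,\dots$ be the blocks, and let $z_k(x)$ be the letter nearest to the value of $x$ at the first date of $I_k$, with a fixed rule for ties. Set
\[
G(x)=\max_{q^0=1,\ q^1,q^2,\dots}\ \sum_k\bar{\mathsf A}_{I_k,z_k(x)}(q^{k-1},q^k).
\]
This function is determined by at most $K^2M|\mathcal Z|$ entries, each with at most $2b/\sigma+3$ possible values. This proves the count.

A regular $x$ stays within $h/2$ of $z_k(x)$ on $I_k$. For (i), take a state sequence with finite sum and concatenate nearly optimal segments for its entries. The resulting path lies within $h$ of $x$. Its memory passes through the given states, so its loss is the sum of the segment costs. Since $\bar{\mathsf A}\le\mathsf A$, (i) follows. For (ii), use the states visited along $x$ itself. Each segment of $x$ is admissible and has cost in $[-b,b]$, so the corresponding entry $\bar{\mathsf A}$ is at least that cost minus $\sigma$.
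\end{proof}

\subsection{Chaining with Two Budgets}

For $a\in(0,1]$, let $h_j=2^{-j}$ and $a_j=a2^{jD}$. Let $J$ be the largest integer with $a_J\le1$, and put $\zeta=h_J^p$. Note that $\zeta\le2^pa^{p/D}$.

\begin{lemma}[Chaining]\label{lem:chain}
Consider a deterministic family of chains $0=U_0\le U_1\le\dots\le U_J$ of Borel functions with values in $\zeta\Z\cap[0,1]$. Suppose that, for each $j$, we have $U_J-U_j\le2h_j^p$ and there are at most $e^{na_j}$ distinct initial segments $(U_0,\dots,U_j)$. If $na\ge C\log(en/\beta)$ for a sufficiently large $C$, then with probability at least $1-\beta$ every chain satisfies
\[
PU_J\le S_\tau U_J+C(J+1)\,\cE(a,\tau)^p.
\]
\end{lemma}

\begin{proof}
We may assume $J\ge1$. Since $na\ge1$, we have $2^{JD}\le n$ and $1/\zeta\le n^p$.

\smallskip\noindent\textit{The good event.}
For $y\in\mathbb R$, let $\bar y$ be its projection onto $[-2,8]$. We claim that there is $C_1\ge1$ such that, with probability at least $1-\beta$, all chains and all $1\le j\le J$ satisfy
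\begin{align}
(P-\mu)(U_j-U_{j-1})&\le C_1h_j^p\sqrt{a_j},\label{eq:e1}\\
P(U_j>u)&\le2\mu(U_j>u)+C_1a_j\qquad(u\in\mathbb R),\label{eq:e2}\\
P\bar Z&\le\mu(\bar Z+\bar Z^2/4)+C_1a_j.\label{eq:e3}
\end{align}
In \eqref{eq:e3}, $Z$ ranges over the functions $(U_j-\alpha')/\gamma'$ with $\alpha'\in\zeta\Z\cap[0,2]$ and $\gamma'\in\zeta\Z\cap(0,n+1]$.

Each single inequality fails with probability at most $e^{-2na_j}$. For \eqref{eq:e1}, this is Hoeffding's inequality, since $\sum_iw_i^2\le2/n$ and the increment lies in $[0,2h_{j-1}^p]$. For $|Y|\le24$, Bernstein's inequality gives $(P-\mu)Y\le C\sqrt{a_jPY^2}+Ca_j$ with the same failure probability. Taking $Y$ to be an indicator yields \eqref{eq:e2}. Taking $Y=\bar Z+\bar Z^2/4$, for which $|Y|\le3|\bar Z|$, yields $(P-\mu)Y\le P\bar Z^2/4+Ca_j$, which is \eqref{eq:e3}. Each initial segment gives at most $Cn^{2p+1}$ distinct inequalities. The total failure probability is thus at most $CJn^{2p+1}e^{-na}\le\beta$. We work on this event from now on.

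\smallskip\noindent\textit{Coarse scales.}
Fix $1\le k\le J$ and put $\tau_k=C_1a_k$. We show that
\begin{equation}\label{eq:coarse}
PU_k\le S_{\tau_k}U_k+C\zeta+C\Sigma_k,\qquad\Sigma_k=\sum_{j=1}^kh_j^pa_j.
\end{equation}
By the Gibbs variational formula and Lagrangian duality,
\[
S_{\tau_k}U_k=\inf_{\gamma>0}\{\gamma\tau_k+\alpha(\gamma)\},\qquad\alpha(\gamma)=\gamma\log\mu e^{U_k/\gamma}\in[0,1].
\]
It suffices to prove \eqref{eq:coarse} for each term of this infimum. If $\gamma>n$, then $\gamma\tau_k\ge1\ge PU_k$. Otherwise, round $\gamma$ and $\alpha(\gamma)$ up to multiples $\gamma'$ and $\alpha'$ of $\zeta$, and set $Z=(U_k-\alpha')/\gamma'$. Jensen's inequality gives $\mu e^Z\le1$.

For $u\in(0,1)$, let $j(u)$ be the least $j\in\{1,\dots,k\}$ with $2h_j^p\le u/2$, or $k$ if there is none. In both cases $0\le U_k-U_{j(u)}\le u/2$. Applying \eqref{eq:e2} to $U_{j(u)}$ at the level $\alpha'+u/2$ gives
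\[
P(U_k>\alpha'+u)\le2\mu(U_k>\alpha'+u/2)+C_1a_{j(u)}.
\]
The left side vanishes for $u\ge1$, and $j(u)=j$ implies $u<4h_{j-1}^p$. Integrating over $u>8\gamma'$ therefore gives
\begin{equation}\label{eq:tail}
P(Z-8)_+\le4\mu(Z-4)_++C\Sigma_k/\gamma'.
\end{equation}
Next, every real $y$ satisfies
\begin{equation}\label{eq:elem}
\bar y+\bar y^2/4+4(y-4)_+\le e^y-1.
\end{equation}
For $y\le-2$, the left side is $-1$. For $-2\le y<0$, the ratio $(e^y-1-y)/y^2$ is increasing and exceeds $1/4$ at $-2$. For $y\ge0$, use $4(y-4)_+\le y^2/4$ and $y+y^2/2\le e^y-1$.

Since $Z\le\bar Z+(Z-8)_+$, inequalities \eqref{eq:e3}, \eqref{eq:tail} and \eqref{eq:elem} give
\[
PZ\le\mu e^Z-1+\tau_k+C\Sigma_k/\gamma'\le\tau_k+C\Sigma_k/\gamma'.
\]
Hence $PU_k=\alpha'+\gamma'PZ\le\alpha(\gamma)+\gamma\tau_k+C\zeta+C\Sigma_k$, which proves \eqref{eq:coarse}.

\smallskip\noindent\textit{Fine scales.}
Let $k$ be the largest index in $\{1,\dots,J\}$ with $\tau_k\le\tau$, and let $v$ attain $S_{\tau_k}U_k$. If there is no such index, let $k=0$ and $v=w$. In both cases $a_k\le\bar\tau\le Ca_k$. The function $U_J-U_k$ takes values in $[0,2h_k^p]$. By Pinsker's inequality, replacing $w$ by $v$ changes its empirical mean by at most $Ch_k^p\sqrt{a_k}$. Summing \eqref{eq:e1} over $j>k$ and using \eqref{eq:coarse}, we obtain
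\[
PU_J\le\sum_iv_iU_J(\widetilde X_i)+C\Big(\zeta+\sum_{j=1}^kh_j^pa_j+\sum_{j=k}^Jh_j^p\sqrt{a_j}\Big).
\]
Both summands are geometric in $j$, so they are bounded by their values at the endpoints. The first is at most $\max\{a,\zeta\}$, and the second is at most $\max\{h_k^p\sqrt{a_k},\zeta\}$. Since $h_k=(a/a_k)^{1/D}$, all of these are at most $C\cE(a,\tau)^p$.
\end{proof}

\subsection{The Risk Certificate}\label{app:cert}

\Certificate*

\begin{proof}
Put $a=C_2K^2\Lambda^2/n$, where $C_2\ge1$ is chosen below. The definition of $\cE$ gives $\cE(ta',\tau)\le t\,\cE(a',\tau)$ for $t\ge1$. If $a>1$, then $\eps\ge1$ for $C\ge C_2$, so $\cB_{\eps,\tau}$ contains every law and the claim is trivial. Assume $a\le1$, and use the notation of Lemma~\ref{lem:chain}. Then $h_J^{-2}\le n$ and $J+1\le C\Lambda$.

\smallskip\noindent\textit{Automata at each scale.}
Let $M_j=\lceil C_3\Lambda h_j^{-2}\rceil$, and let $\Xi_0$ be the set of paths that are $(h_j,M_j)$-regular for all $1\le j\le J$. By \eqref{eq:irregular}, we can choose $C_3$, depending only on $A$, so that $P(\Xi_0^c)\le1/n$. Apply Lemma~\ref{lem:compress} at each scale with $b=2nB+2$ and $\sigma=\eta/(M_J+1)$. Since $\log(b/\sigma)\le C\Lambda$, the resulting families satisfy
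\begin{equation}\label{eq:count}
\log|\mathcal G_j|\le CK^2\Lambda^22^{jD}.
\end{equation}

Fix $\theta\in\Theta_K$ and $|m|\le B$. Let $G_j\in\mathcal G_j$ correspond to $\theta$, and round $m$ up to $m'\in\sigma\Z$. With the convention $\ell(-\infty)=-\infty$, set
\[
f=\ell(L_\theta-m),\quad f^-=\ell(L_\theta-m-\eta),\quad g_0=\sup_\Xi f,\quad g_j=\ell\Big(\min_{1\le i\le j}G_i-m'\Big).
\]
The function $f$ is bounded because $|L_\theta|\le T+1$. Since $\ell$ is continuous and nondecreasing, Lemma~\ref{lem:compress}(i) gives
\begin{equation}\label{eq:g}
g_J\le\dots\le g_1\le g_0\quad\text{and}\quad g_j(x)\le\sup_{\|y-x\|\le h_j}f(y)\qquad\text{on }\Xi_0.
\end{equation}
Let $\Xi_\theta=\Xi_0\cap\{\max_t|H_t^\theta|\le nB\}$. Markov's inequality gives $P(\Xi_\theta^c)\le2/n$, and Lemma~\ref{lem:compress}(ii) gives $f^-\le g_J$ on $\Xi_\theta$.

\smallskip\noindent\textit{The chain.}
For $\lambda>0$ and $0\le j\le J$, define $u_j=0$ outside $\Xi_0$ and
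\[
u_j=\zeta\Big\lfloor\zeta^{-1}\Big(1-h_j^p-\frac{g_0-g_j}\lambda\Big)_+\Big\rfloor\quad\text{on }\Xi_0.
\]
Let $U_j=\max_{i\le j}u_i$. Then $U_0=0$ and $U_j\le1$. For $i>j$, we have $u_i\le u_j+h_j^p+\zeta$ by \eqref{eq:g}, so $U_J-U_j\le2h_j^p$. Moreover,
\begin{equation}\label{eq:sandwich}
f^--\lambda\big(2\zeta+\mathbf 1_{\Xi_\theta^c}\big)\ \le\ g_0-\lambda+\lambda U_J\ \le\ f_\lambda\qquad\text{on }\Xi.
\end{equation}
The right inequality holds because $f_\lambda\ge g_0-\lambda$ everywhere and $f_\lambda\ge g_j-\lambda h_j^p$ on $\Xi_0$. The left inequality holds because $f^-\le g_J\le g_0-\lambda+\lambda(u_J+2\zeta)$ on $\Xi_\theta$ and $f^-\le g_0$ everywhere.

\smallskip\noindent\textit{Counting.}
Now let $(\theta,m,\lambda)$ vary. Given $(G_1,\dots,G_j,m')$, the functions $u_1,\dots,u_j$ are determined by the truth values of the inequalities
\[
\lambda(1-h_i^p-l\zeta)\ge g_0-\ell(y),
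\]
where $1\le i\le j$, $l$ is an integer with $1\le l\le1/\zeta$, and $y\in\sigma\Z$ satisfies $|y|\le M_J(b+1)+B+1$. These inequalities describe at most $e^{C\Lambda}$ half-planes in the $(g_0,\lambda)$-plane. The number of truth patterns is at most quadratic in the number of half-planes. There are also at most $e^{C\Lambda}$ values of $m'$. With \eqref{eq:count}, the number of initial segments $(U_0,\dots,U_j)$ is at most $\exp(CK^2\Lambda^22^{jD})$, where $C$ does not depend on $C_2$. All hypotheses of Lemma~\ref{lem:chain} therefore hold for large $C_2$.

\smallskip\noindent\textit{Conclusion.}
Note that $\zeta+1/n\le C\cE(a,\tau)^p$. On the event of Lemma~\ref{lem:chain}, \eqref{eq:sandwich} gives
\[
Pf^-\le S_\tau f_\lambda+\lambda C(J+1)\cE(a,\tau)^p\le S_\tau f_\lambda+\lambda(\eps-n\varrho)^p
\]
for all $\theta$, $m$ and $\lambda>0$, provided that the constant in the theorem is large enough. The same bound is trivial for $\lambda=0$. By Lemma~\ref{lem:dual} and \eqref{eq:shift}, $Pf^-\le\sup_{Q\in\cB_{\eps,\tau}}Qf$. Since $R(\theta)\le m+\eta+Pf^-$, taking the infimum over $m$ completes the proof.
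\end{proof}

\subsection{Guarantees for the Trained Hedge}

\Oracle*

\begin{proof}
Fix a pair $(\theta,m)$ that attains $\inf_\theta V_\theta(3\eps)$ to within $\eta$. Let $f=\ell(L_\theta-m)$, and take $\lambda$ from the second part of Lemma~\ref{lem:dual} at radius $3\eps$. These choices are deterministic. The function $f_\lambda$ has oscillation at most $\lambda$. By Hoeffding's inequality, with probability at least $1-\beta$,
\[
\mu f_\lambda\le Pf_\lambda+\lambda\sqrt{\Lambda/n}\le Pf_\lambda+\lambda\eps^p.
\]
By \eqref{eq:shift}, every $Q\in\cB_{\eps,0}$ satisfies $W_p(Q,\mu)\le2\eps$. Therefore
\[
Qf\le\lambda(2\eps)^p+\mu f_\lambda\le\lambda(3\eps)^p+Pf_\lambda\le\sup_{W_p(Q',P)\le3\eps}Q'f.
\]
Thus $\inf_\theta\widehat V_\theta(\eps,0)\le\inf_\theta V_\theta(3\eps)+\eta$, and Theorem~\ref{thm:cert} gives the first claim. The second follows by substituting $n$ into $n\varrho+C\Lambda^3(K^2/n)^{1/D_*}$.
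\end{proof}

\Ito*

\begin{proof}
Constants in this proof may depend on the coefficient bounds and Lipschitz constants. Take $n=\min\{N,\lceil\varrho^{-(D_*+2)/(D_*+3)}\rceil\}$, $B=Cn$, $\eta=1/(2n)$ and
\[
\eps=2n\varrho+C\Lambda^3n^{-1/(D_*+2)},\qquad K=\lceil3/\eps\rceil.
\]
By \eqref{eq:ito}, all risks are bounded by a constant, so we may assume $\eps\le1$. For large $C$, the condition of Theorem~\ref{thm:cert} then holds. By Theorem~\ref{thm:oracle}, it suffices to find $\theta\in\Theta_K$ with $V_\theta(3\eps)\le R(\delta^*)+C\sqrt\eps$.

Let $t_0<\dots<t_{k-1}$ be the multiples of $\lceil\eps T\rceil$ in $[0,T)$, and put $t_k=T$. Then $k\le2/\eps$. Let $\theta$ round $\delta^*_{t_i}(x_{t_i})$ to $\eps\Z\cap[-1,1]$ and hold this position until $t_{i+1}$. Its memory is its position, so $\theta\in\Theta_K$. At each date its position is within $C\sqrt\eps$ of $\delta^*_t(x_t)$ in $L^2(P)$. By \eqref{eq:ito}, $R(\theta)\le R(\delta^*)+C\sqrt\eps$.

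Put $Y(x)=\sum_{i<k}\|x_{t_{i+1}}-x_{t_i}\|$, so that $PY^2\le Ck$. If $\|y-x\|=u$, the positions along $x$ and $y$ differ by at most $C(u+\eps)$. The turnover along $x$ is at most $C(1+Y+\sqrt k+k\eps)$. Changing first the positions and then the prices, with summation by parts for the latter, gives
\[
|L_\theta(y)-L_\theta(x)|\le C(u+\eps)(Y+ku)+Cu(1+Y+\sqrt k+k\eps).
\]
Under any coupling with $x\sim P$ and $\E u^2\le9\eps^2$, the right side has mean at most $C\sqrt\eps$.

Finally, clipping $L_\theta$ to $[-B,B]$ changes it by at most $PL_\theta^2/B\le C/n$ in $L^1(P)$, and the clipped loss has an optimal offset in $[-B,B]$. The restriction $|m|\le B$ thus costs at most $C/n$. Hence $V_\theta(3\eps)\le R(\theta)+C\sqrt\eps$.
\end{proof}

\subsection{Lower Bounds}

Constants now depend only on $d$, $p$ and $\ell$. Both lower bounds use paths that spell a word through small price movements.

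\smallskip\noindent\textit{Signal paths.}
Let $k=2^b$ be the largest power of two with $2k+1\le K$, so that $k\ge K/4$ and $b+1\le\log_2K$. Suppose that
\begin{equation}\label{eq:h}
h\le\frac1{16(b+1)},\qquad T\ge h^{-2}.
\end{equation}
Put $l=\lceil h^2T\rceil$, $M=\lfloor1/(16h^2)\rfloor$ and $t_*=(2b+M+2)l\le T/4$. Let $\mathcal Z=2h\Z^d\cap[1/4,1/2]^d$, so that $M|\mathcal Z|\ge ch^{-D}$.

A \emph{word} $(\omega,j,\omega',e)$ consists of $2b+M+1$ bits: a prefix $\omega\in\{0,1\}^b$, then $M$ bits of which only the $j$th is one, then a suffix $\omega'\in\{0,1\}^b$, and a last bit $e$. Its \emph{signal path at $z\in\mathcal Z$} equals $z$ at the dates $0$ and $t_*$. At date $il$ it equals $z$, with the price raised by $h$ if the $i$th bit is one. It is linear in between. We use three properties:
\begin{itemize}
\item $\|x_t-x_u\|\le\sqrt{|t-u|/T}$;
\item the total variation is at most $4(b+1)h\le1/4$;
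\item rounding $x_{il}$ to $h\Z^d$ reveals $z$ and the $i$th bit, even after an error smaller than $h/2$.
\end{itemize}

\Sharpness*

\begin{proof}
Each hedge in this proof either never trades or becomes \emph{armed}, in which case it holds one unit from date $\lfloor T/2\rfloor$ to $T$. Thus $L_\theta\le\mathbf 1_{\{\text{armed}\}}$ on $\Xi$. In each market the price falls from $1$ to $0$ over that period, so equality holds $P$-almost surely. Define
\[
\psi(u)=\inf_m\{m+u\,\ell(1-m)+(1-u)\,\ell(-m)\},\qquad u\in[0,1].
\]
The infimum is attained in $[0,1]$. The function $\psi$ is concave and nondecreasing, with $\psi(1)=1$ and $\psi(\gamma)\le1/2$ for $\gamma=1/(2\ell(1))\le1/2$. Its difference quotients on $[0,\gamma]$ are therefore at least $1/2$. Let $\bar u=\sup_{Q\in\cB_{\eps,\tau}}Q(\text{armed})$. Then $R(\theta)=\psi(P(\text{armed}))$ and $\widehat V_\theta(\eps,\tau)\le\psi(\bar u)$, so
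\begin{equation}\label{eq:gap}
R(\theta)-\widehat V_\theta(\eps,\tau)\ge\tfrac12\big(P(\text{armed})-\bar u\big)\qquad\text{if }\bar u\le P(\text{armed})\le\gamma.
\end{equation}

\smallskip\noindent\textit{A hedge that recognizes any set of types.}
A \emph{type} is a tuple $(z,\omega,j,\omega')$. There are at least $cK^2h^{-D}$ types. The path of a type starts with the signal path of $(\omega,j,\omega',0)$ at $z$, with one change. The price at date $(b+j)l$ is raised by a further $\omega'h/(8k)$ before interpolation, where $\omega'$ is read as an integer below $k$. This small excess announces the suffix in advance. After $t_*$, the price moves linearly to $1$ at date $\lfloor T/2\rfloor$ and then to $0$ at date $T$. These paths satisfy $\|x_t-x_u\|\le7\sqrt{|t-u|/T}$ and have total variation at most $3$. Every law on them satisfies Assumption~\ref{ass:paths} with $A=64$ and $B=4$.

Given a set $E$ of types, define $\theta_E$ with $k$ waiting states, $k$ checking states and one absorbing idle state. It stores the prefix $\omega$ in a waiting state. When it reads a one at position $b+j$ while waiting, it decodes $z$ and an announced suffix $\omega''$, using any Borel rule that is correct on unperturbed paths. It enters the checking state $\omega''$ if $(z,\omega,j,\omega'')\in E$, and otherwise becomes idle. It then compares the suffix with $\omega''$, bit by bit, and becomes idle at any mismatch. It is armed if it ends in a checking state.

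This hedge is armed on the path of every type in $E$. It is not armed within distance $h/4$ of the path of a type outside $E$. Indeed, $z$ and all bits are then read correctly, so either the lookup fails or the announcement is false and the comparison fails. By Markov's inequality,
\begin{equation}\label{eq:ubar}
\bar u\le\max_{\KL(v\|w)\le\tau}\sum_{i:X_i\in E}v_i+(4\eps/h)^p.
\end{equation}

Put $a=K^2/n$. For $t\in[a,1]$, let $n'=\lfloor tn\rfloor$ and $h=c_1(a/t)^{1/D}/\log K$. For small $c_1$ and $T\ge Cn$, condition \eqref{eq:h} holds and there are more than $n'$ types. Call $n'$ of them \emph{active}. The next two markets are stationary. They give equal mass to the active types and the remaining mass to one other type.

\smallskip\noindent\textit{Unobserved types.}
Give each active type mass $\gamma/n$, and let $E$ be the set of active types absent from the window. Each is absent with probability at least $1-\gamma\ge1/2$, so $|E|\ge n'/4$ with probability at least $1/3$. On that event $P(E)\ge ct$, while the first term in \eqref{eq:ubar} vanishes for every $\tau$. By \eqref{eq:gap}, the gap is at least $ct$ whenever $\eps\le cht^{1/p}$. The choices $t=1$ and $t=a$ give the terms $a^{1/D}$ and $a^{1/p}$ of $\cE$. The choice $t=1$ also proves the last statement of the theorem.

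\smallskip\noindent\textit{Underrepresented types.}
Give each active type mass $\gamma/n'$. For an active type $\alpha$, let $Z_\alpha=\sum_iw_i\mathbf 1_{\{X_i=\alpha\}}-\gamma/n'$. Since $\sum_iw_i^2\ge1/n$, its variance satisfies $\varsigma^2\ge\gamma/(2nn')$. Also
\[
\E Z_\alpha^4\le3\varsigma^4+(2/n)^2\varsigma^2\le C\varsigma^4.
\]
H\"older's inequality gives $\E(-Z_\alpha)_+=\E|Z_\alpha|/2\ge c\varsigma$. Hence $Y=\sum_\alpha(-Z_\alpha)_+$ has $\E Y\ge cn'\varsigma$ and $\E Y^2\le(n'\varsigma)^2$. By the Paley--Zygmund inequality, $Y\ge c\sqrt t$ with probability at least $c$. For $E=\{\alpha:Z_\alpha<0\}$, Pinsker's inequality and \eqref{eq:ubar} give
\[
P(E)-\bar u\ge Y-\sqrt{\tau/2}-(4\eps/h)^p.
\]
So there is $c_2\in(0,1)$ such that the gap is at least $c\sqrt t$ whenever $\tau\le c_2t$ and $\eps\le cht^{1/(2p)}$. If $\tau\le c_2$, the choice $t=\max\{a,\tau/c_2\}$ gives the third term of $\cE$. If $\tau>c_2$, that term is at most $Ca^{1/D}$ and is already covered.

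\smallskip\noindent\textit{Drift.}
Suppose $\varrho>0$. Let $P_i$ be the point mass at the path whose price starts at $1-\min\{1,(N+1-i)\varrho\}$, moves linearly to $1$ at date $\lfloor T/2\rfloor$, and then moves linearly to $0$. The other coordinates are zero. Both assumptions hold. Let the hedge be armed exactly when $s_0=1$, so that $R(\theta)=1$.

For $\kappa\in(0,1/2)$, the observations of age $N+1-i\le\kappa n$ have $w$-weight at most $2\kappa$. If $\KL(v\|w)\le1$, the data processing inequality bounds their $v$-weight by $(1+\log2)/\log(1/(2\kappa))$. Fix $\kappa$ so that this is at most $\gamma/2$. All other observations are at distance at least $\kappa n\varrho$ from the armed set. For $\eps\le cn\varrho$, we get $\bar u\le\gamma$ and hence $\widehat V_\theta(\eps,\tau)\le1/2$.

The theorem follows by using the market that corresponds to the largest term in the bound on $\eps$.
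\end{proof}

\Minimax*

\begin{proof}
Fix $\kappa\in(0,1/4]$ with $32\,\ell(2)\kappa^2\le1/8$. Put
\[
h=\frac{c_1}{\log K}\min\big\{1,(K/N)^{1/D}+(K\varrho)^{1/(D+1)}\big\},\qquad n_0=\min\{N,h/\varrho\}.
\]
A type is now a triple $\alpha=(z,\omega,j)$, and there are at least $cKh^{-D}$ types. Either $h^D\le(2c_1)^DK/N$ or $h^{D+1}\le(2c_1)^{D+1}K\varrho$. For small $c_1$ and $T\ge CN$, there are therefore at least $8n_0$ types, condition \eqref{eq:h} holds, and $4(b+1)h\le\kappa/8$.

\smallskip\noindent\textit{The markets.}
Let $Q_0$ be the law of a symmetric random walk $\xi$ on the dates $t_*,\dots,T$ that starts at $0$, has step $\kappa/\lceil\kappa\sqrt T\rceil$ and is absorbed at $\pm\kappa$. Without the time limit its mean absorption time is at most $4\kappa^2T$, so $Q_0(|\xi_T|<\kappa)\le8\kappa^2$. Define the laws
\[
dQ_\pm=(1\pm\xi_T/\kappa)\,dQ_0,
\]
whose average is $Q_0$.

Assign a label $y_\alpha\in\{\pm1\}$ to each type. To sample from $P_i$, draw a uniform type $\alpha$ and an independent fair bit $e$. Follow the signal path of $(\omega,j,0,e)$ at $z$, but display the last bit with height $(h-(N+1-i)\varrho)_+$ instead of $h$. From $t_*$ on, add to the price a walk with law $Q_\varsigma$, where $\varsigma=y_\alpha(-1)^e$.

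Consecutive laws differ only in one height, by at most $\varrho$, so Assumption~\ref{ass:drift} holds. The densities of $Q_\pm$ are at most $2$ and the steps are at most $T^{-1/2}$. The maximal inequalities of Azuma and Doob then give Assumption~\ref{ass:paths} with $A=64$ and $B=4$.

\smallskip\noindent\textit{A robust hedge that knows the labels.}
Let $\theta$ store $\omega$, look up $y_\alpha$ when it reads the one at position $b+j$, and flip this sign if $e=1$. It holds the resulting position $\varsigma$ from $t_*$ to $T$. This takes $k+2\le K$ states. Under $Q_\varsigma$, the walk is never absorbed at $-\varsigma\kappa$. Hence, under $P$, $L_\theta+\kappa$ lies in $[0,2\kappa]$ and vanishes except with probability at most $16\kappa^2$.

A perturbation of size at most $h/4$ does not change the position, and $|L_\theta|\le1$ on $\Xi$. Therefore $L_\theta(x')\le L_\theta(x)+8\|x'-x\|/h$ for $P$-almost every $x$ and all $x'\in\Xi$. Take $m=-\kappa$ and use $\ell(u)\le\ell(2)u_+$ for $u\le2$. For $\eps\le ch$, this gives
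\[
V_\theta(\eps)\le-\kappa+\ell(2)\big(32\kappa^3+8\eps/h\big)\le-3\kappa/4.
\]

\smallskip\noindent\textit{The learner.}
Draw the labels independently and uniformly. Let $g$ be the expected gain of $\widetilde\theta$ under $P$, given the data and the labels. Since $\ell(u)\ge u$, we have $R(\widetilde\theta)\ge-g$. The gain before $t_*$ is at most $\kappa/8$ in absolute value. Given the data and $(\alpha,e)$, the later gain $H$ is a martingale transform of $\xi$ under $Q_0$. Thus $Q_0H=0$ and $Q_0H^2\le Q_0\xi_T^2\le\kappa^2$. It follows that $Q_\varsigma H=\varsigma\,Q_0(\xi_TH)/\kappa$, which is at most $\kappa$ in absolute value. Consequently,
\[
g=g_0+\operatorname{avg}_\alpha\,y_\alpha g_\alpha,\qquad|g_0|\le\kappa/8,\quad|g_\alpha|\le\kappa,
\]
where $g_0$ and the $g_\alpha$ depend only on the data.

An observation of age at least $h/\varrho$ does not display $e$. Its walk has law $Q_0$, whatever the labels are. The remaining observations involve at most $n_0$ types, and the labels of all other types are uniform given the data. Hence $\E g\le\kappa/8+\kappa/8=\kappa/4$. Since $g\ge-9\kappa/8$, Markov's inequality gives $g\le\kappa/2$ with probability at least $2/13>1/7$. The same bound holds for some fixed choice of labels. In that market, on this event, $R(\widetilde\theta)\ge-\kappa/2\ge V_\theta(\eps)+\kappa/4$.
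\end{proof}

\end{document}
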